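# Evaluation Complexity of Equality Constrained Optimization: The Price of Accurate Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case evaluation complexity of the second phase of equality constrained optimization is determined as a function of both tolerances. Given a point with constraint violation at most $\delta$, the task is to find such a point with relative KKT error at most $\epsilon$. The first and $p$th derivatives of the problem functions are assumed to be Lipschitz continuous with known constants, and the objective to be bounded below on the $\delta$-feasible set. No constraint qualification is assumed. Up to an additive term of order $\log\log(1/\delta)$, the dimension-free complexity is shown to be
$$\Theta\left(\epsilon^{-(p+1)/p}+\epsilon^{-1}\max\{\delta,\epsilon^2\}^{-1/(p+1)}\right).$$
For second-order methods, the known bound $\mathcal O(\epsilon^{-3/2}\delta^{-1/2})$ is thereby replaced by one of order $\epsilon^{-3/2}$ for $\delta\ge\epsilon^{3/2}$ and $\epsilon^{-5/3}$ for $\delta\le\epsilon^2$, apart from that additive term. The new lower bound holds for all randomized algorithms, on problems with only $\mathcal O(\log(1/\epsilon))$ variables and constraints. Hence, for every $p\ge2$, nonlinear equality constraints make this task strictly harder than unconstrained optimization when accurate feasibility is required.

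## 1. Introduction

This paper determines how many evaluations are needed to find an approximate first-order point of
$$\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$
where $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^M$ are smooth. Without constraints the answer is known. If derivatives up to order $p$ are available and the $p$th is Lipschitz continuous, then $\Theta(\epsilon^{-(p+1)/p})$ evaluations are necessary and sufficient to bring the gradient norm below $\epsilon$ [3, 4].

For problem (1.1), the standard guarantees that need no constraint qualification come from two-phase methods. Phase 1 seeks a point with $\|c(x)\|\le\delta$. Phase 2 preserves this inequality and reduces the relative KKT error to $\epsilon$. Cartis, Gould, and Toint [5] bounded the cost of phase 2 by $\mathcal O(\epsilon^{-3/2}\delta^{-1/2})$ for $p=2$, and later by $\mathcal O(\epsilon^{-(p+1)/p}\delta^{-1/p})$ in general [7]. Related bounds for other termination criteria appear in [2, 6], and Hinder and Ye [14] obtain the exponent $7/4$ for Fritz John points of inequality constrained problems.

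Curtis, Robinson, and Samadi [9] gave a trust funnel method for phase 1 and a trust region method for phase 2 with the same complexity as in [5]. They also observed that the factor $\delta^{-1/2}$ disappears when $c$ is affine. This contrast raises the question of how much of that factor is due to the algorithms and how much to nonlinear constraints themselves. Dimou and O'Neill [10] recover the unconstrained exponent $3/2$ in $\epsilon$ under the linear independence constraint qualification, but their result does not cover the setting of [5, 7, 9].

We answer the question for every $p$. Let
$$E_p(\epsilon,\delta):=\max\left\{\epsilon^{-(p+1)/p},\ \epsilon^{-1}\max\{\delta,\epsilon^2\}^{-1/(p+1)}\right\}.\tag{1.2}$$
Suppose that the first and $p$th derivatives of $f$ and $c$ are Lipschitz continuous and that $f$ is bounded below on the $\delta$-feasible set. We prove that the worst-case complexity of phase 2 is $\Theta(E_p(\epsilon,\delta))$, up to an additive term of order $\log\log(1/\delta)$ (Theorem 4.8). For $p=2$ and $\delta=\epsilon^a$, the exponents of $1/\epsilon$ are as follows.

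| | $0<a\le 3/2$ | $3/2\le a\le2$ | $a\ge2$ |
|---|---|---|---|
| upper bound of [7] (also [5, 9] for $a\le3$) | $3/2+a/2$ | $3/2+a/2$ | $3/2+a/2$ |
| exact exponent | $3/2$ | $1+a/3$ | $5/3$ |

The polynomial dependence on $\delta$ thus stops at $\delta=\epsilon^2$. By then, however, the exponent has risen to $(p+3)/(p+1)$, which exceeds the unconstrained exponent for all $p\ge2$.

The lower bound is the main contribution. Shi and Wang [16] prove lower bounds for first-order methods under Jacobian regularity, with the unconstrained exponent $2$. Hamaguchi, Marumo, and Takeda [13] show that deterministic methods need $\Omega(\epsilon^{-2})$ projections onto a convex feasible set, but impose no higher-order smoothness bound on that set. We know of no earlier lower bound exceeding the unconstrained exponent when the constraints are as smooth as the objective and are accessed through the same derivatives.

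Several ingredients are classical. Our algorithm combines a funnel on the constraint violation [12, 9], Newton continuation with steps limited by a condition number [17], and Taylor models of $c$ rather than of $\|c\|^2$, as in composite optimization [6, 8]. Hiding a long path is a standard route to lower bounds [1, 18], and our count of revealed bits resembles the analysis of the LeadingOnes problem [11]. Frequency doubling by quadratic relations also underlies Nesterov's Chebyshev–Rosenbrock function [15]. The new device is a system of equations that uses the monodromy of the complex square root to turn a perturbation of size $R^{p+1}$ into a displacement of the feasible set of size $R$.

### 1.1. Organization

Notation and the complexity model are given in the rest of this section. The algorithm is described in §2 and analyzed in §3. The lower bound and the main theorem are proved in §4. Infeasible starting points are treated in §5, and §6 concludes.

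### 1.2. Notation

Vector norms are Euclidean, and matrices and derivatives $D^\ell F$ carry the induced operator norms. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. For a matrix $B$, let
$$\chi(B):=\min\{\|B^Tw\|:\|w\|=1\}.$$
The function $\chi$ is Lipschitz continuous with constant 1. If $\chi(B)>0$, then the pseudoinverse $B^+$ satisfies $BB^+=I$ and $\|B^+\|=1/\chi(B)$.

### 1.3. Preliminaries

Let $F:=(f,c)$, $g:=\nabla f$, $J:=Dc$, and $\chi(x):=\chi(DF(x))$. A point $x$ is *$\delta$-feasible* if $\|c(x)\|\le\delta$. Fix an integer $p\ge1$ and a scalar $\Delta>0$.

**Assumption 1.1.**

(i) $F$ is $p$ times continuously differentiable, and $DF$ and $D^pF$ are Lipschitz continuous with constant 1.

(ii) The starting point $x_0$ is $\delta$-feasible, and $f(x)\ge f(x_0)-\Delta$ for all $\delta$-feasible $x$.

Any other known Lipschitz constant is handled by dividing $F$, $\epsilon$, $\delta$, and $\Delta$ by it. We use the phase 2 termination conditions of [5, 9].

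**Definition 1.2.** A point $x$ is an *$(\epsilon,\delta)$-solution* if it is $\delta$-feasible and either
$$\|g(x)+J(x)^Ty\|\le\epsilon\|(y,1)\|\quad\text{for some }y\in\mathbb R^M,\tag{1.3}$$
or $c(x)\ne0$ and $\|J(x)^Tc(x)\|\le\epsilon\|c(x)\|$.

Both alternatives are captured by $\chi$.

**Lemma 1.3.** *Every $(\epsilon,\delta)$-solution $x$ has $\chi(x)\le\epsilon$. Conversely, $\chi(x)<\epsilon$ implies (1.3).*

*Proof.* For the first claim, take $w$ proportional to $(1,y)$ or to $(0,c(x))$. For the second, the unit vectors $w$ with $\|DF(x)^Tw\|<\epsilon$ form a nonempty open subset of the sphere. One of them has a nonzero first entry, and dividing by that entry gives (1.3). ∎

An *evaluation* at $x$ returns $F(x),DF(x),\dots,D^pF(x)$. An algorithm knows $(N,M,x_0,\epsilon,\delta,\Delta)$, may be randomized, and may evaluate at any points, feasible or not. Let $\mathrm{Comp}_p(\epsilon,\delta)$ be the least number of evaluations within which some algorithm returns an $(\epsilon,\delta)$-solution, with probability at least $2/3$, on every problem of any dimensions that satisfies Assumption 1.1.

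## 2. A Funnel Algorithm for Phase 2

Wherever $\chi$ is at least of order $\epsilon$, Newton's method removes a constraint violation of order $\epsilon^2$ by a move of order $\epsilon$. Consequently, no funnel narrower than a multiple of $\epsilon^2$ is needed until the very end, however small $\delta$ is.

### 2.1. Step computation

For $\epsilon\in(0,1]$ and $\delta>0$, define
$$h:=\frac{\epsilon^2}{128},\qquad\bar\delta:=\max\{\delta,h\},\qquad R:=\min\left\{\Big(\frac\epsilon{12}\Big)^{1/p},\Big(\frac{\bar\delta}2\Big)^{1/(p+1)}\right\},\qquad j_{\max}:=\Big\lfloor\frac{\epsilon R}{3h}\Big\rfloor.$$
Here $\bar\delta$ is the funnel radius and $R$ is the trust region radius. Since $\epsilon/16\le R\le1$, one has $j_{\max}\ge\epsilon R/(6h)\ge1$.

Let $m_k=(m_k^f,m_k^c)$ be the Taylor polynomial of degree $p$ of $s\mapsto F(x_k+s)$. By Assumption 1.1(i),
$$\|D^\ell F(x_k+s)-D^\ell m_k(s)\|\le\|s\|^{p+1-\ell}\qquad(0\le\ell\le p).\tag{2.1}$$
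In particular, $\|D^2m_k(s)\|\le2$ for $\|s\|\le1$. (For $p=1$ the model is affine.) The step is accumulated from *inner steps*
$$d_k(s):=-Dm_k(s)^+\begin{pmatrix}h\\ \Pi(m_k^c(s))\end{pmatrix},$$
where $\Pi$ is the projection onto the ball of radius $h$ about the origin. To first order, an inner step lowers the model objective by $h$ and the model violation by up to $h$. It requires no evaluation.

### 2.2. Algorithm statement

**Algorithm 1.**

1. Evaluate at $x_0$. If $\chi(x_0)<\epsilon$, return $x_0$. Otherwise set $k\leftarrow0$.
2. Set $s\leftarrow0$ and $j\leftarrow0$. While $j<j_{\max}$ and $\chi(Dm_k(s))\ge\epsilon/2$, set $s\leftarrow s+d_k(s)$ and $j\leftarrow j+1$.
3. Set $j_k\leftarrow j$ and evaluate at $x_{k+1}\leftarrow x_k+s$. If $\chi(x_{k+1})\ge3\epsilon/4$, set $k\leftarrow k+1$ and go to Step 2.
4. Starting from $\bar x:=x_{k+1}$, iterate
$$x\leftarrow x-DF(x)^+\big(F(x)-(f(\bar x),0)\big)\tag{2.2}$$
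and return the first $\delta$-feasible point.

## 3. Complexity Analysis of the Algorithm

Assumption 1.1 holds throughout this section. The first lemma describes one pass through Steps 2 and 3.

**Lemma 3.1.** *If $\|c(x_k)\|\le\bar\delta$ and $\chi(x_k)\ge3\epsilon/4$, then*

(i) *$f(x_{k+1})\le f(x_k)-j_kh/2$ and $\|c(x_{k+1})\|\le\bar\delta$;*

(ii) *$\chi(x_{k+1})\ge\epsilon/4$, and $\chi(x_{k+1})<3\epsilon/4$ if $j_k<j_{\max}$.*

*Proof.* At least one inner step is taken. Each inner step $d$ has $\|d\|\le2\sqrt2\,h/\epsilon\le3h/\epsilon$, so all inner iterates have norm at most $R$. The error in linearizing $m_k$ along $d$ is therefore at most $\|d\|^2\le8h^2/\epsilon^2\le h/4$. By induction, the final $s$ satisfies
$$m_k^f(s)\le f(x_k)-\tfrac34j_kh,\qquad\|m_k^c(s)\|\le\max\{\|c(x_k)\|-\tfrac34j_kh,\ \tfrac14h\}.$$
By (2.1),
$$\|F(x_{k+1})-m_k(s)\|\le\min\{3R^pj_kh/\epsilon,\ R^{p+1}\}\le\min\{\tfrac14j_kh,\ \tfrac12\bar\delta\}.$$
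These inequalities give (i).

Next, (2.1) yields $|\chi(x_{k+1})-\chi(Dm_k(s))|\le R^p\le\epsilon/12$. The last inner step began where $\chi(Dm_k)\ge\epsilon/2$, so
$$\chi(x_{k+1})\ge\epsilon/2-6h/\epsilon-\epsilon/12\ge\epsilon/4.$$
If $j_k<j_{\max}$, then $\chi(Dm_k(s))<\epsilon/2$, and hence $\chi(x_{k+1})<3\epsilon/4$. ∎

The next lemma shows that a violation of size $h$ can be removed cheaply.

**Lemma 3.2.** *If $\|c(\bar x)\|\le h$ and $\chi(\bar x)\ge\epsilon/4$, then the iterates of (2.2) stay within $\epsilon/8$ of $\bar x$ and converge to a feasible point with objective value $f(\bar x)$. After $j$ steps, the residual $e_j:=\|F(x)-(f(\bar x),0)\|$ is at most $(\epsilon^2/32)\,4^{-2^j}$.*

*Proof.* The bound holds for $j=0$. Within $\epsilon/8$ of $\bar x$ one has $\chi\ge\epsilon/8$. A step from such a point has norm at most $8e_j/\epsilon$ and gives $e_{j+1}\le32e_j^2/\epsilon^2$. The claims follow by induction, since the step norms sum to at most $(\epsilon/4)\sum_{j\ge0}4^{-2^j}\le\epsilon/12$. ∎

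The upper bound follows from these two lemmas.

**Theorem 3.3.** *Under Assumption 1.1, for $\epsilon\in(0,1]$ and $\delta>0$, Algorithm 1 returns a $\delta$-feasible point satisfying (1.3) after at most*
$$192\,\Delta E_p(\epsilon,\delta)+\log_2\log_2(2+\epsilon^2/\delta)+3$$
*evaluations. It takes at most $256\,\Delta\epsilon^{-2}$ inner steps in total.*

*Proof.* By Lemma 1.3, we may suppose that Step 1 does not return. Lemma 3.1 then applies to every iteration, by induction.

Each iterate has $f(x_k)\ge f(x_0)-\Delta$. If $\bar\delta=\delta$, this holds because $x_k$ is $\delta$-feasible. If $\bar\delta=h$, it holds because Lemma 3.2 supplies a feasible point with the same objective value. Hence $\sum_kj_k\le2\Delta/h=256\Delta\epsilon^{-2}$.

By Lemma 3.1(ii), every iteration but the last has $j_k=j_{\max}$. The number of iterations is thus at most
$$1+\frac{2\Delta}{hj_{\max}}\le1+\frac{12\Delta}{\epsilon R}\le1+192\,\Delta E_p(\epsilon,\delta).$$
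If $\bar x$ is not $\delta$-feasible, then $\bar\delta=h$, and Lemma 3.2 shows that Step 4 takes at most $\lceil\log_2\log_2(2+\epsilon^2/\delta)\rceil$ steps. In either case the returned point has $\chi<3\epsilon/4+\epsilon/8<\epsilon$, so it satisfies (1.3). ∎

## 4. A Matching Lower Bound

The notation of this section is independent of that of §§2–3, although $R$ again measures the progress that one evaluation can buy. Through Theorem 4.7 we assume $p\ge2$.

### 4.1. Construction

Let $K\ge4$ be an integer and let $R>0$ satisfy
$$A:=7KR/\pi\le2^{-20}.\tag{4.1}$$
Define
$$\sigma:=R^{(p+1)/2},\qquad n:=\lceil\log_2(1/A)\rceil,\qquad A_l:=3^{l/2}A\quad(0\le l\le n).$$
Then $\sigma/R\le R^{1/2}<10^{-3}$, $R\le A$, $2^{-n}/A\le1$, and $A_n\le2(\sqrt3/2)^{n}<1/4$.

Let $b\in\{0,1\}^{\mathbb Z}$ have $b_i=0$ for $i\le0$. We construct a map $G:\mathbb R\times\mathbb R^M\to\mathbb R^M$ that depends on $b$, where $M=2(n+1)+11K+1$. Its arguments are a *time* $t$ and a vector $\zeta$ consisting of

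- *clock* variables $\gamma_0,\dots,\gamma_n\in\mathbb C$;
- for each $j\in\{0,\dots,K-1\}$, a *switch* with variables $q_j,\alpha_j,z_j,\nu_j\in\mathbb C$ and $s_j,v_j,w_j\in\mathbb R$;
- one further variable $u\in\mathbb R$.

Subscripts of switch quantities are read modulo $K$. We abbreviate
$$\tau_j:=\operatorname{Im}(e^{-\mathrm i\pi j/K}\gamma_0),\qquad a_j:=R+2\operatorname{Im}q_j,\qquad r_j:=\tfrac12(a_j+s_j).$$
The components of $G$ are the clock components
$$3A_n\gamma_n-3A_n^2e^{\mathrm i2^{-n}t/A},\qquad3A_l\gamma_l-\gamma_{l+1}^2\quad(0\le l<n),\tag{4.2}$$
for each $j$ the switch components
$$\begin{aligned}
&\text{(a)}\quad(\sigma/R)\big((\tau_j+\mathrm iR)q_j-R^2\big),\\
&\text{(b)}\quad s_j^2-a_j^2-\sigma^2,\\
&\text{(c)}\quad v_j^2-\sigma s_j,\\
&\text{(d)}\quad\sigma\alpha_j-\sigma^2e^{\mathrm i\pi\theta_j},\\
&\text{(e)}\quad z_j^2-r_j^2-\alpha_j^2,\\
&\text{(f)}\quad(r_j+\sigma)\nu_j-\sigma z_j,\\
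&\text{(g)}\quad w_j^2-\operatorname{Re}(\nu_j\bar\alpha_j),
\end{aligned}\tag{4.3}$$
and the component
$$u^2-\sigma^2(2\Psi-1).\tag{4.4}$$

The bits enter only through $\theta_j$ and $\Psi$, which we now define. Fix a nondecreasing $C^\infty$ function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let
$$\xi_i:=t/R-7i\quad(i\in\mathbb Z),\qquad\varphi(\xi):=S(\xi+4)-S(\xi-3),\qquad W(\xi):=S(\xi+5)-S(\xi-4).$$
Then $\varphi\ge0$, $\varphi(\xi)=0$ for $|\xi|\ge4$, and $\sum_i\varphi(\xi_i)=1$. Also $W(\xi)=1$ for $|\xi|\le4$ and $W(\xi)=0$ for $|\xi|\ge5$. Set
$$k_j:=S\Big(\frac12-\frac{2\operatorname{Re}z_j}R\Big),\qquad P_i:=S\Big(1-9\sum_{m=i-K+1}^{i-1}(k_m-b_m)^2\Big),$$
$$\beta_i:=b_{i-K}+(b_i-b_{i-K})S(\xi_i+\tfrac12),$$
and finally
$$\Psi:=\sum_{i\in\mathbb Z}\varphi(\xi_i)P_i,\qquad\theta_j:=k_j+\sum_{i\equiv j\ (\mathrm{mod}\ K)}W(\xi_i)P_i(\beta_i-k_j).\tag{4.5}$$

The mechanism is as follows. A switch at rest has $z_j\approx\pm r_j$, with $r_j$ of order $R$, and the sign displays the bit $k_j$. Near time $7iR$, the clock shrinks $r_i$ below $\sigma$, so that $z_i\approx\alpha_i$. A term of size $\sigma^2$ in (d) then rotates $\alpha_i$ by half a turn or leaves it in place. When $r_i$ grows again, the switch displays $b_i$.

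The factor $P_i$ hides this term unless the other switches display the preceding $K-1$ bits. Component (4.4) makes points with wrong displays infeasible, and (c), (f), and (g) exclude the unwanted square roots in (b) and (e).

### 4.2. Approximate zeros

Let $\eta:=1/100$, and call $(t,\zeta)$ an *approximate zero* if $\|G(t,\zeta)\|\le\eta\sigma^2$. Define
$$d_j:=\min\{|\xi_i|:i\equiv j\ (\mathrm{mod}\ K)\}.$$
We first show that the clock is accurate.

**Lemma 4.1.** *At an approximate zero, $\gamma_l=A_le^{\mathrm i2^{-l}t/A}(1+\vartheta_l)$ with $|\vartheta_l|\le2\eta\sigma^2/A_l^2$. Moreover, $\prod_l(1+|\vartheta_l|)\le2$ and*
$$2d_j/\pi-\eta\le|\tau_j|/R\le d_j+\eta\quad\text{for all }j.\tag{4.6}$$

*Proof.* The bound on $\vartheta_n$ is immediate from (4.2). If the bound holds for $l+1$, then $|\vartheta_{l+1}|\le1/2$. Since $A_{l+1}^2=3A_l^2$, (4.2) gives
$$|\vartheta_l|\le|(1+\vartheta_{l+1})^2-1|+\frac{\eta\sigma^2}{3A_l^2}\le\frac52\cdot\frac{2\eta\sigma^2}{3A_l^2}+\frac{\eta\sigma^2}{3A_l^2}=\frac{2\eta\sigma^2}{A_l^2}.$$
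The product bound follows from $\sum_l|\vartheta_l|\le3\eta$.

Finally, $\tau_j$ is within $2\eta\sigma^2/A\le\eta R$ of $A\sin((t-7jR)/A)$. The modulus of this number is $A\sin(Rd_j/A)$, and $0\le Rd_j/A\le\pi/2$. This proves (4.6). ∎

The next lemma describes a single switch.

**Lemma 4.2.** *At an approximate zero, fix a switch, omit its subscript, and let $\rho:=(r^2+\sigma^2)^{1/2}$. Then*

(i) *$|q|\le2R^2/|\tau+\mathrm iR|$, $|a|\le2R$, $s>|a|$, $r>\max\{a,0\}$, $\min\{s,|v|\}\ge\sigma/2$, and $|\alpha-\sigma e^{\mathrm i\pi\theta}|\le\eta\sigma$;*

(ii) *if $d\ge3$, then $|\operatorname{Re}z|>R/4$, so $k$ is locally constant with value 0 or 1;*

(iii) *if $\theta\in\{0,1\}$ or $d\le1/2$, then $|z-\rho e^{\mathrm i\pi\theta}|\le\rho/20$, $|\nu|\le2\sigma$, and $|w|\ge\sigma/2$.*

*Proof.* By (a), $|q-R^2/(\tau+\mathrm iR)|\le\eta\sigma R/|\tau+\mathrm iR|$. This bounds $q$ and shows that
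$$\Big|a-R\,\frac{\tau^2-R^2}{\tau^2+R^2}\Big|\le2\eta\sigma.$$
By (4.6), $|\tau|\le0.51R$ if $d\le1/2$, and $|\tau|\ge1.89R$ if $d\ge3$. Therefore
$$a\le-R/2\ \text{ if }d\le1/2,\qquad a\ge R/2\ \text{ if }d\ge3.\tag{4.7}$$
By (b), $s^2\ge a^2+0.99\sigma^2$, and by (c), $s\ge-\eta\sigma$. Hence $s>|a|$, $s\ge0.99\sigma$, and $v^2\ge0.98\sigma^2$. Together with (d), this proves (i). From (e) we then obtain
$$|z^2-r^2-\sigma^2e^{2\mathrm i\pi\theta}|\le4\eta\sigma^2.\tag{4.8}$$

We use the following fact twice. If $z_*\ne0$ and $|z^2-z_*^2|\le\kappa|z_*|^2$, then $z$ is within $\kappa|z_*|$ of $z_*$ or of $-z_*$. Indeed, the larger of $|z-z_*|$ and $|z+z_*|$ is at least $|z_*|$.

If $d\ge3$, then $r\ge R/2$ by (4.7), and $|z^2-r^2|\le2\sigma^2\le r^2/100$ by (4.8). Thus $|\operatorname{Re}z|\ge0.99r$, which proves (ii).

If $d\le1/2$, then (4.7) gives $r=(s^2-a^2)/(2(s-a))\le\sigma^2/R\le\sigma/100$. If $\theta\in\{0,1\}$, then $e^{2\mathrm i\pi\theta}=1$. In both cases (4.8) yields $|z^2-\rho^2e^{2\mathrm i\pi\theta}|\le\rho^2/20$. So $z$ is within $\rho/20$ of $\pm\rho e^{\mathrm i\pi\theta}$ for one choice of sign. With the same sign, (f) gives
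$$\nu=\pm\sigma e^{\mathrm i\pi\theta}(\mu+\vartheta),\qquad\mu:=\frac\rho{r+\sigma}\in[0.7,1],\qquad|\vartheta|\le0.06.$$
Hence $\pm\operatorname{Re}(\nu\bar\alpha)\ge0.6\sigma^2$. Since $w$ is real, (g) forces the positive sign and $w^2\ge0.59\sigma^2$. This proves (iii). ∎

We now show that no approximate zero lies where the hidden terms vary with $\zeta$.

**Lemma 4.3.** *For each approximate zero, there is an index $i$ with $|\xi_i|<4$ such that the following hold throughout a neighborhood of the point:*

(i) *$P_i=1$ and $\Psi=1$;*

(ii) *$\theta_i=\beta_i$, and $\theta_j$ is a constant in $\{0,1\}$ for every $j\not\equiv i$.*

*At the point itself, the conclusion of Lemma 4.2(iii) holds for every switch, $|u|\ge\sigma/2$, and all coordinates of $\zeta$ lie in $(-1,1)$.*

*Proof.* Since $u$ is real, (4.4) gives $\Psi>0$. So some $i$ has $|\xi_i|<4$ and $P_i>0$. Every switch $j\not\equiv i$ has $d_j>3$, so by Lemma 4.2(ii) its $k_j$ is locally constant with value 0 or 1. Positivity of $P_i$ now forces
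$$k_m=b_m\quad\text{for }i-K+1\le m\le i-1,\tag{4.9}$$
and $P_i=1$ locally. Since $W(\xi_i)=1$ locally, (4.5) gives $\theta_i=\beta_i$.

The only other indices that can contribute to (4.5) near the point are $i\pm1$. Since $\xi_{i-1}>3$ and $\xi_{i+1}<-3$, (4.9) shows that, locally,
$$\beta_{i-1}=b_{i-1}=k_{i-1},\qquad\beta_{i+1}=b_{i+1-K}=k_{i+1}.$$
Thus $\theta_j=k_j$ locally for all $j\not\equiv i$, which proves (ii). Because $\beta_i\in\{0,1\}$ unless $|\xi_i|<1/2$, Lemma 4.2(iii) applies to every switch.

The weight $\varphi(\xi_{i+1})$ vanishes near the point unless $\xi_i\ge3$. In that case $\theta_i=b_i$, and Lemma 4.2(ii)–(iii) gives $k_i=b_i$ locally. With (4.9), it follows that $P_{i+1}=1$ locally. Likewise, $\varphi(\xi_{i-1})$ vanishes near the point unless $\xi_i\le-3$, in which case $k_i=b_{i-K}$ and $P_{i-1}=1$ locally. The weights sum to one, so $\Psi=1$ locally, and $|u|\ge\sigma/2$ by (4.4).

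Finally, $|\gamma_l|\le2A_n<1$, while Lemma 4.2 and (4.3)–(4.4) bound the moduli of the other variables by $3R$. ∎

The starting point can be chosen without knowledge of the bits.

**Lemma 4.4.** *There is a vector $\zeta^0$, independent of $b$, with $G(0,\zeta^0)=0$.*

*Proof.* Put $t=0$, and provisionally replace every $\theta_j$ by 0 and $\Psi$ by 1. Solve (4.2)–(4.4) in order, starting from $\gamma_n$ and taking positive square roots. The resulting vector $\zeta^0$ does not depend on $b$.

For $j\ne0$ one has $d_j\ge7$. The derivation of (4.7) used only (4.2) and (a), so $z_j\ge r_j\ge R/2$ and $k_j=0$. Hence $P_0=1$. Only $i=0$ contributes to (4.5) at $t=0$, and $\beta_0=0$. The true values at $(0,\zeta^0)$ are therefore $\Psi=1$ and $\theta_j=0$ for all $j$. ∎

### 4.3. Conditioning and smoothness

The next two lemmas have constants independent of $K$, $R$, and $b$. In their proofs, $C$ denotes such a constant, whose value may change from line to line.

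**Lemma 4.5.** *There is an absolute constant $C_0\ge1$ such that, at every approximate zero and for every direction $(\dot t,\dot\zeta)$,*
$$\|\dot\zeta\|\le C_0\big(|\dot t|+\|\omega\|/\sigma\big),\qquad\text{where }\omega:=DG(t,\zeta)(\dot t,\dot\zeta).$$

*Proof.* Dots denote derivatives in the given direction. Differentiating (4.2) and using Lemma 4.1 gives
$$|\dot\gamma_n|\le\frac{\|\omega\|}{3A_n}+\Big(\frac{\sqrt3}2\Big)^n|\dot t|,\qquad|\dot\gamma_l|\le\frac{\|\omega\|}{3A_l}+\frac2{\sqrt3}(1+|\vartheta_{l+1}|)|\dot\gamma_{l+1}|.$$
Unrolling this recursion,
$$|\dot\gamma_l|\le2\Big(\frac{\sqrt3}2\Big)^l|\dot t|+\frac{2\|\omega\|}{3A_l}\sum_{m\ge0}\Big(\frac23\Big)^m=2\Big(\frac{\sqrt3}2\Big)^l|\dot t|+\frac{2\|\omega\|}{3^{l/2}A}.$$
Since $A\ge\sigma$, we get $\|\dot\gamma\|\le C(|\dot t|+\|\omega\|/\sigma)$.

Now fix a switch $j$. Let $\omega_j$ be its block of $\omega$, and let $\hat\omega:=\|\omega_j\|/\sigma$. In the derivatives of (a)–(g), the coefficients of $\dot q,\dot s,\dot v,\dot\alpha,\dot z,\dot\nu,\dot w$ are, respectively,
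$$(\sigma/R)(\tau+\mathrm iR),\quad2s,\quad2v,\quad\sigma,\quad2z,\quad r+\sigma,\quad2w.$$
By Lemmas 4.2 and 4.3, each has modulus at least $\sigma$. Dividing by these coefficients and using the same lemmas yields
$$|\dot q|\le\hat\omega+\frac{2R^2|\dot\gamma_0|}{\tau^2+R^2},\qquad|\dot s|\le\hat\omega+2|\dot q|,\qquad|\dot v|\le\hat\omega+|\dot s|,\qquad|\dot\alpha|\le\hat\omega+\pi\sigma|\dot\theta|,$$
$$|\dot z|\le\hat\omega+2|\dot r|+2|\dot\alpha|,\qquad|\dot\nu|\le\hat\omega+2|\dot r|+|\dot z|,\qquad|\dot w|\le\hat\omega+2|\dot\nu|+2|\dot\alpha|,$$
where $|\dot r|\le|\dot q|+|\dot s|$. The block of $\dot\zeta$ belonging to switch $j$ thus has norm at most
$$C\Big(\frac{\|\omega_j\|}\sigma+\frac{|\dot\gamma_0|}{1+d_j^2}+\sigma|\dot\theta_j|\Big),$$
where we have used (4.6).

Square these bounds and sum over $j$. One has $\sum_j(1+d_j^2)^{-2}\le\sum_{i\in\mathbb Z}(1+\xi_i^2)^{-2}\le C$. By Lemma 4.3(ii), at most one $\dot\theta_j$ is nonzero, and it satisfies $\sigma|\dot\theta_j|\le C\sigma|\dot t|/R\le C|\dot t|$. Lastly, $\dot\Psi=0$ and $|u|\ge\sigma/2$, so $|\dot u|\le\|\omega\|/\sigma$. ∎

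**Lemma 4.6.** *On the set where all coordinates of $\zeta$ lie in $[-2,2]$, the derivatives of $G$ of orders $1,\dots,p+1$ are bounded by a constant that depends only on $p$.*

*Proof.* Call a map *sparse* if each real component depends on at most 11 variables and each variable enters at most 11 components. For a sparse map $H$ and $\ell\ge1$, a bound on the partial derivatives of order $\ell$ gives a dimension-free bound on $\|D^\ell H\|$. To see this, take unit vectors $y_1,\dots,y_\ell$. Each component of $D^\ell H[y_1,\dots,y_\ell]$ is bounded by $C$ times the norm of the restriction of $y_1$ to that component's variables, and one can sum the squares.

Write $G$ as the sum of three maps: the components (a), the terms $-\sigma^2e^{\mathrm i\pi\theta_j}$ and $-2\sigma^2\Psi$, and the rest. The third map is sparse, and its partial derivatives are bounded because $A_l\le1$ and $2^{-n}/A\le1$. In the first map, each of the $K$ complex components has derivatives bounded by $C\sigma/R$, and $\sqrt K\,\sigma/R\le\sqrt{KR}\le1$.

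For the second map, use the scaled variables $t/R$ and $\operatorname{Re}z_j/R$. We have $P_i=S(1-\|Y_i\|^2)$, where $Y_i:=3(k_m-b_m)_{m=i-K+1}^{i-1}$ is sparse with bounded derivatives. On the open set where $\|Y_i\|>1$, the function $P_i$ vanishes. Elsewhere, the Leibniz rule bounds the derivatives of $\|Y_i\|^2$. So the derivatives of $P_i$ are bounded.

Near any point, at most two indices $i$ contribute to (4.5). Thus $\Psi$ and the at most two affected functions $e^{\mathrm i\pi\theta_j}$ have bounded derivatives. The remaining ones equal $e^{\mathrm i\pi k_j}$ and form a sparse map with bounded derivatives. In the original variables, the derivative of order $\ell\le p+1$ of the second map is therefore at most $C\sigma^2R^{-\ell}=CR^{p+1-\ell}\le C$. ∎

### 4.4. Complexity bounds

We can now state and prove the lower bound.

**Theorem 4.7.** *Let $p\ge2$ and $\Delta>0$. There are $\kappa>0$, depending only on $p$, and $\bar\epsilon>0$, depending only on $p$ and $\Delta$, with the following property. For $0<\epsilon\le\bar\epsilon$ and $0\le\delta\le\epsilon$, there is a family of $C^\infty$ problems satisfying Assumption 1.1, with a common feasible starting point, such that*

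(i) *$N=M+1=\mathcal O(\log(1/\epsilon))$, $|f|\le\Delta/2$, and $\|D^\ell F\|\le1$ on $\mathbb R^N$ for $1\le\ell\le p+1$;*

(ii) *$J$ has full row rank at every $\delta$-feasible point;*

(iii) *any randomized algorithm that returns an $(\epsilon,\delta)$-solution with probability at least $2/3$ on each member needs, in the worst case, at least*
$$\kappa\,\Delta\,\epsilon^{-1}\max\{\delta,\epsilon^2\}^{-1/(p+1)}$$
*evaluations, even if an evaluation returns the derivatives of all orders.*

*Proof.* **Step 1: The problems.** Fix a nondecreasing $C^\infty$ function $\lambda:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and is constant on $(-\infty,-2]$ and on $[2,\infty)$. For $x=(\hat t,\hat\zeta)\in\mathbb R\times\mathbb R^M$, let
$$\Lambda(x):=\Big(\sqrt{1+\hat t^{\,2}}-1,\ \lambda(\hat\zeta_1),\dots,\lambda(\hat\zeta_M)\Big).$$
This map is sparse with bounded derivatives. By Lemma 4.6 and the chain rule, there is $C_p\ge1$, depending only on $p$, such that $\|D^\ell(G\circ\Lambda)\|\le C_p/2$ for $1\le\ell\le p+1$.

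Put $C_*:=4(1+C_0)$ and choose
$$\sigma^2=R^{p+1}:=(100C_p+16C_0^2C_p^2)\max\{\delta,\epsilon^2\},$$
$$L:=\frac\Delta{4C_*\epsilon},\qquad T:=\Big\lfloor\frac L{14R}\Big\rfloor,\qquad K:=\lceil\log_2T\rceil+2.$$
Then $\epsilon\le R=\mathcal O(\epsilon^{1/(p+1)})$, so $K$ and $n$ are $\mathcal O(\log(1/\epsilon))$. For $\bar\epsilon$ small enough, (4.1) holds, $L\ge4$, and $T\ge15$. Define
$$f(x):=-C_*\epsilon L\,\lambda(\hat t/L),\qquad c(x):=G(\Lambda(x))/C_p,\qquad x_0:=(0,\zeta^0).$$
For small $\bar\epsilon$, the derivatives of $f$ of orders $1,\dots,p+1$ are at most $1/2$, so (i) holds. Lemmas 4.3 and 4.4 give $\Lambda(x_0)=x_0$ and $c(x_0)=0$. Thus Assumption 1.1 holds for every $b$.

**Step 2: Location of the solutions.** Let $x$ be $\delta$-feasible. Since $C_p\delta\le\eta\sigma^2$, the point $(t,\zeta)=\Lambda(x)$ is an approximate zero. By Lemma 4.3, $\lambda$ is the identity near each coordinate of $\hat\zeta$. Lemma 4.5 with $\dot t=0$ shows that the square matrix $\partial c/\partial\hat\zeta$ is nonsingular, which proves (ii).

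Suppose also that $|\hat t|\le L$. The first coordinate of any direction $\dot x$ then has modulus $|g(x)^T\dot x|/(C_*\epsilon)$, and this quantity bounds $|\dot t|$. By Lemma 4.5,
$$\|\dot x\|\le\frac{1+C_0}{C_*\epsilon}|g(x)^T\dot x|+\frac{C_0C_p}\sigma\|J(x)\dot x\|\le\frac{\|DF(x)\dot x\|}{2\epsilon}.$$
Since $DF(x)$ is square, $\chi(x)\ge2\epsilon$.

By Lemma 1.3, every $(\epsilon,\delta)$-solution therefore has $|\hat t|>L$, and so $t>L-1$. Its index $i$ in Lemma 4.3 satisfies $7i>(L-1)/R-4\ge L/(2R)$. In summary,
$$\text{at every }(\epsilon,\delta)\text{-solution, }P_i=1\text{ for some }i>T\text{ with }|\xi_i|<4.\tag{4.10}$$

**Step 3: The information in one evaluation.** For any $x\in\mathbb R^N$, compute $\xi_i$ and $k_j$ at $\Lambda(x)$; these do not depend on $b$. Let $i(x)$ be the least $i$ with $\xi_i\le5$. Near $x$, only $i(x)$ and $i(x)+1$ contribute to (4.5). Both $P_{i(x)}$ and $P_{i(x)+1}$ test the $K-2$ bits indexed by
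$$I(x):=\{i(x)-K+2,\dots,i(x)-1\}.$$
The *guess* of $x$ for $b_m$ is 1 if $k_m\ge1/2$ and 0 otherwise. Call $x$ a *hit* if its guesses are correct for all $m\in I(x)$.

If $x$ is not a hit, then $9(k_m-b_m)^2\ge9/4$ for some $m\in I(x)$. Near $x$, the map $F$ then coincides with the map $F^\circ$ obtained by replacing every $P_i$ by zero, and $F^\circ$ does not depend on $b$. If $x$ is a hit, then $F$ is determined near $x$ by the bits $b_m$ with $m\le i(x)+1$. By (4.10), every $(\epsilon,\delta)$-solution is a hit with $i(x)+1>T$.

**Step 4: Counting evaluations.** Let $b_1,b_2,\dots$ be independent uniform bits. Fix the random seed of the algorithm, count its output as one more query, and suppose that it makes at most $Q$ queries. We simulate it while exposing the bits in order. Let $\ell$ be the index of the last exposed bit, initially 0. A query $x$ is handled as follows.

- If $\min I(x)>\ell$, call $x$ *remote*. Answer according to $F^\circ$ and expose nothing.
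- Otherwise, expose further bits one at a time, for as long as $\ell<\max I(x)$ and all exposed bits indexed by $I(x)$ agree with the guesses. This determines whether $x$ is a hit. If it is not, answer according to $F^\circ$. If it is, expose any remaining bits up to index $i(x)+1$, of which there are at most two, and answer according to $F$.

Conditionally on the history of the simulation, the unexposed bits are independent and uniform. Hence a remote query is a hit with probability $2^{-(K-2)}\le1/T$. For any other query, each bit exposed during the comparison ends it with probability at least $1/2$, so the expected number of newly exposed bits is at most $2+2=4$. The final value of $\ell$ thus has expectation at most $4Q$.

If no remote query is a hit, the simulated run equals the true run. If in addition the output is an $(\epsilon,\delta)$-solution, then Step 3 shows that finally $\ell>T$. By the union bound and Markov's inequality, the probability of success is at most $Q/T+4Q/T$.

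Averaging over the seed, an algorithm as in (iii) must have $5Q/T\ge2/3$. It therefore needs at least $2T/15-1\ge T/15$ evaluations, and (iii) follows from the definition of $T$. ∎

The theorem also applies to the unscaled test $\|g+J^Ty\|\le\epsilon$, which implies (1.3). Because the dimension is logarithmic, the case $\delta=\epsilon^2$ excludes every bound of the form $\mathrm{poly}(N,M,\log(1/\delta))\,\epsilon^{-a}$ with $a<(p+3)/(p+1)$.

For larger $\delta$ we use the following result of Carmon, Duchi, Hinder, and Sidford [4, §5]. There are constants $L_1,L_2,\dots$ such that, for each integer $T\ge1$, there is a random $C^\infty$ function $\hat f$ on a Euclidean space with these properties:

- $\hat f(0)-\inf\hat f\le12T$, and $D^\ell\hat f$ is $L_\ell$-Lipschitz for every $\ell\ge1$.
- For any randomized algorithm with access to all derivatives of $\hat f$, with probability at least $1/2$ its first $T$ queries all satisfy $\|\nabla\hat f\|>1/2$.

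Combining the three bounds gives our main result.

**Theorem 4.8.** *Let $p\ge1$ and $\Delta>0$. There are $\kappa_1,\kappa_2>0$, depending only on $p$, and $\bar\epsilon>0$, depending only on $p$ and $\Delta$, such that, for all $\epsilon\in(0,\bar\epsilon]$ and $\delta>0$, the complexity under Assumption 1.1 satisfies*
$$\kappa_1\Delta E_p(\epsilon,\delta)\le\mathrm{Comp}_p(\epsilon,\delta)\le\kappa_2\Delta E_p(\epsilon,\delta)+\log_2\log_2(2+\epsilon^2/\delta).$$
*The upper bound is attained by the deterministic Algorithm 1.*

*Proof.* The upper bound follows from Theorem 3.3, since $\Delta E_p\ge1$ for small $\bar\epsilon$.

For the lower bound, let $\bar L:=\max\{1,L_1,L_p\}$ and $\mu:=(2\bar L\epsilon)^{1/p}$, so that $\mu\le1$ for small $\bar\epsilon$. Take $\hat f$ as above with $T:=\lfloor\Delta\bar L/(12\mu^{p+1})\rfloor$. With one additional scalar variable $x'$, define
$$f(x,x'):=\mu^{p+1}\hat f(x/\mu)/\bar L,\qquad c(x,x'):=x'.$$
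Assumption 1.1 holds with the origin as starting point. Moreover, $\chi=\min\{\|g\|,1\}>\epsilon$ wherever $\|\nabla\hat f(x/\mu)\|>1/2$. Counting the output as a query, we find that $\mathrm{Comp}_p(\epsilon,\delta)\ge T$, which is of order $\Delta\epsilon^{-(p+1)/p}$.

If $p=1$ or $\delta>\epsilon$, then $E_p=\epsilon^{-(p+1)/p}$ and the proof is complete. Otherwise, Theorem 4.7 supplies the second term of (1.2). ∎

## 5. Phase 1: Infeasible Starting Points

Under the usual smoothness assumption on the infeasibility measure, a first phase does not increase the order of the upper bound. The counting argument below adapts that of [5].

**Corollary 5.1.** *Let $p\ge2$, $\epsilon\in(0,1]$, and $\delta\in(0,1/4]$, and let $x_0$ be arbitrary. Suppose that Assumption 1.1(i) holds, that $v:=\frac12\|c\|^2$ has a Lipschitz continuous $p$th derivative, and that $f$ varies by at most $\Delta$ over the $\delta$-feasible set. Then $\mathcal O(E_p(\epsilon,\delta)+\log\log(1/\delta))$ evaluations suffice to find either a $\delta$-feasible point satisfying (1.3), or a point with $\|c\|>\delta$ and $\|J^Tc\|\le\epsilon\|c\|$. The implied constant depends on $p$, $\Delta$, $\|c(x_0)\|$, and the Lipschitz constant of $D^pv$.*

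*Proof.* Let $a:=(p+1)/p<2$. Apply the regularization method of [3] to $v$ until $\|c\|\le\delta$ or $\|J^Tc\|\le\epsilon\|c\|$. Its consecutive accepted iterates satisfy
$$v(x_k)-v(x_{k+1})\ge\kappa\|\nabla v(x_{k+1})\|^a$$
for a constant $\kappa>0$, and $k$ accepted steps cost $\mathcal O(k+1)$ evaluations; see [3] or [7, Lemmas 2.1 and 2.4].

Put $e_k:=\|c(x_k)\|/(2\kappa\epsilon^a)^{1/(2-a)}$. Unless the method stops at $x_{k+1}$,
$$e_k^2-e_{k+1}^2\ge e_{k+1}^a.\tag{5.1}$$
While $e_k\ge1/2$, each such step reduces $e_k^{2-a}$ by at least a constant that depends only on $p$. This is clear if $e_{k+1}\le e_k/2$. Otherwise, concavity and (5.1) give
$$e_k^{2-a}-e_{k+1}^{2-a}\ge(1-a/2)\,e_k^{-a}(e_k^2-e_{k+1}^2)\ge(1-a/2)\,2^{-a}.$$
There are thus $\mathcal O(1+e_0^{2-a})=\mathcal O(\epsilon^{-a})$ such steps. Once $e_k<1/2$, (5.1) gives $e_{k+1}\le e_k^{2/a}$, so $\mathcal O(\log\log(1/\delta))$ further steps suffice. If the final point is $\delta$-feasible, run Algorithm 1 from it and apply Theorem 3.3. ∎

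## 6. Conclusion

Under Assumption 1.1, the evaluation complexity of the phase 2 problem of [5, 9] has been determined for every order $p$, all sufficiently small $\epsilon$, and all $\delta>0$, up to constant factors and an additive doubly logarithmic term. Nonlinear equality constraints leave the unconstrained order unchanged when $\delta\ge\epsilon^{(p+1)/p}$. For $p\ge2$, tighter feasibility raises the exponent, which reaches $(p+3)/(p+1)$ at $\delta=\epsilon^2$ and stays there.

These results count evaluations. Algorithm 1 uses known Lipschitz constants and may solve $\mathcal O(\epsilon^{-2})$ linear systems, and no claim is made about its practical performance. The hard problems have a number of constraints that grows logarithmically in $1/\epsilon$, and Jacobians whose smallest singular values tend to zero with the tolerances. The exact exponent for a fixed number of constraints is not settled here.

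## References

1. D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab., 11 (1983).
2. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models*, SIAM J. Optim., 26 (2016).
3. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017).
4. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020); arXiv:1710.11606.
5. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization*, SIAM J. Optim., 23 (2013).
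6. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of finding first-order critical points in constrained nonlinear optimization*, Math. Program., 144 (2014); corrigendum, 161 (2017).
7. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation complexity bounds for smooth constrained nonlinear optimisation using scaled KKT conditions, high-order models and the criticality measure χ*, arXiv:1705.04895.
8. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions*, arXiv:2001.10802.
9. F. E. Curtis, D. P. Robinson, and M. Samadi, *Complexity analysis of a trust funnel algorithm for equality constrained optimization*, SIAM J. Optim., 28 (2018); arXiv:1707.00337.
10. N. Dimou and M. J. O'Neill, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization*, arXiv:2604.02747.
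11. S. Droste, T. Jansen, and I. Wegener, *Upper and lower bounds for randomized search heuristics in black-box optimization*, Theory Comput. Syst., 39 (2006).
12. N. I. M. Gould and Ph. L. Toint, *Nonlinear programming without a penalty function or a filter*, Math. Program., 122 (2010).
13. H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206.
14. O. Hinder and Y. Ye, *Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints*, arXiv:1807.00404.
15. F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013).
16. Q. Shi and X. Wang, *Lower bounds for feasibility and stationarity in first-order nonconvex constrained optimization*, Optimization Online, June 2026.
17. M. Shub and S. Smale, *Complexity of Bézout's theorem I: Geometric aspects*, J. Amer. Math. Soc., 6 (1993).
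18. S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993).
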